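# A Cubic Law for Worst Case Convergence in an Associative Memory Model

Claude

*Autonomous unpublished manuscript*

**Abstract**— Komlós and Paturi proved that a Hopfield memory holding $m<n/(4\log n)$ random $n$-bit patterns corrects every set of $0.024n$ errors. For the synchronous system, we extend this domain of attraction to a region that reaches almost to distance $n/2$. Let $q$ be the overlap of a state with a stored pattern, let $\kappa$ be its largest absolute overlap with any other pattern, and put $\alpha=\max\{m,\log n\}/n$. The following hold with probability tending to one.

- Every state with $\kappa+\sqrt\alpha\le cq^3$ recalls the pattern in $O(q^{-2}+\log\log n)$ steps. Recall is exact when $m<n/(4\log n)$, and in general leaves at most $ne^{-n/4m}$ errors.
- When $q$ is small, $m$ is large and $\alpha$ is small enough in terms of $q$, the threshold for $\kappa$ is asymptotic to $(\pi/6)q^3$.
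- When $m/\sqrt n\to\infty$ and $\alpha$ is small, the term $\sqrt\alpha$ is necessary up to a constant factor.

**Keywords**— Neural networks, Associative memory, Domain of attraction, Worst case errors, Rademacher sums.

## 1. INTRODUCTION

An associative memory should recover a stored pattern from a corrupted copy. In Hopfield's (1982) model at low load, random errors can be corrected in any fixed fraction of the bits below one half. For arbitrary errors much less is known. The theorem of Komlós and Paturi (1988) gives a Hamming ball of small linear radius around each pattern.

A ball cannot close this gap. Two stored patterns are about $n/2$ apart, so $n/4$ errors can move the input halfway to another pattern. Such errors imitate a second pattern, and one may ask whether imitation is the only way to defeat the memory.

For the synchronous system at small load we show that it is, and we find how much imitation is needed. An adversary who knows all the patterns may change almost half of the bits. The system still recovers, provided that the overlap with each other pattern is at most a constant times the *cube* of the overlap with the right one. In the limit of small overlap the best constant is $\pi/6$.

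## 2. THE MODEL

The fundamental memories $v^1,\dots,v^m$, $m\ge2$, are independent and uniform in $\{\pm1\}^n$. The weights are $w_{ij}=\sum_k v^k_iv^k_j$ for $i\ne j$, and $w_{ii}=0$. A synchronous step takes the state $x$ to $x'=\operatorname{sign}(Wx)$, where $\operatorname{sign}0=1$. A state is *stable* if $x'=x$. Only the synchronous mode is considered here.

Relative to a fundamental memory $v$, the *overlap* and the *crosstalk* of a state $y$ are
$$q=\frac{(y,v)}n=1-\frac{2d(y,v)}n,\qquad \kappa=\max_{\tilde v}\frac{|(y,\tilde v)|}n ,$$
where $\tilde v$ runs over the other $m-1$ memories.

We say that $y$ *recalls $v$ in $N$ steps* if, from time $N$ on, its trajectory stays within distance $ne^{-n/(4m)}$ of $v$. For $m<n/(4\log n)$ this means that it equals $v$.

### Notations

We write $d$ for Hamming distance, $(\cdot,\cdot)$ for the scalar product, $\|\cdot\|$ for the Euclidean norm, and $e_j$ for the coordinate vectors. The variable $Z$ is standard normal, with density $\varphi$ and distribution function $\Phi$. Put
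$$\alpha=\frac{\max\{m,\log n\}}n,\qquad \gamma=\sqrt{2/\pi},\qquad N_*=\min\{\log(n/m),\log\log n\}.$$
The constant $C$ may change from line to line. It is absolute unless a dependence is indicated.

For a state $x$, let $M=M(x)\in\mathbb R^m$ have coordinates $(x,v^j)/n$, and let $u=M/\|M\|$. Taking $v^1$ as the target, and given $a>0$, define
$$b=\max_{j\ge2}|u_j|,\qquad g=u_1-b,\qquad r=\Big(\sum_{j\ge2}(|u_j|-a)_+^2\Big)^{1/2}.$$
We call $g$ the *gap*. Note that $r$ is a 1-Lipschitz function of $u$. Primes refer to the next state, and $u(t),b(t),\dots$ to the state at time $t$.

## 3. PREVIOUS RESULTS

### 3.1. Stable States and Energy Landscape

McEliece, Posner, Rodemich, and Venkatesh (1987) showed that all memories are stable with high probability if $m<n/(4\log n)$. Newman (1988) found energy barriers around them at small linear load. His range was extended by Loukianova (1997) and Talagrand (1998).

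Stable mixtures of several memories were studied by Amit, Gutfreund, and Sompolinsky (1985). Gayrard (2025) rigorously constructs large families of them.

### 3.2. Random Errors

McEliece et al. also proved that $\rho n$ random errors, $\rho<1/2$, are removed in one step when $m$ is below about $(1-2\rho)^2n/(4\log n)$. This does not cover errors chosen with knowledge of the memories.

### 3.3. Worst Case Errors

The closest earlier result is the following. We use it for the last part of each trajectory.

**Theorem A** (Komlós and Paturi, 1988). *There are absolute constants $\alpha_s,\rho_s>0$ such that, for $m\le\alpha_sn$ and with probability $1-o(1)$, every state within distance $\rho_sn$ of a fundamental memory recalls it in $O(N_*)$ steps.*

For $m<n/(4\log n)$ they give the radius $0.024$. Burshtein (1994) obtained a positive radius for most memories up to $n/(2\log n)$ patterns. Both results describe balls, and Montgomery and Vijaya Kumar (1986) had already observed that such balls must be small. We know of no earlier guarantee for worst case errors at distances near $n/2$ with linearly many patterns.

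## 4. PRESENT WORK

### 4.1. Summary

- The domain of attraction contains the entire region $\kappa+\sqrt\alpha\le cq^3$. The condition allows distances up to $(\frac12-C\alpha^{1/6})n$.
- For small $q$, and $\alpha$ small compared with $q^6$, the crosstalk may be as large as $(1-\epsilon)(\pi/6)q^3$.
- Section 6 shows that $\pi/6$ cannot be increased, and that the order $\alpha^{1/6}$ is best possible when $m/\sqrt n\to\infty$.

We do not compute $c$, and we do not determine the largest ball inside the domain of attraction.

### 4.2. Results

Far from the memories, each normalized overlap grows by about a third of its cube per step. This growth competes with a rounding error, because the contribution of the other memories may lie on a lattice. The Main Lemma bounds that error. It also shows that the gap, although a difference of two overlaps, suffers the error only once.

Given $\delta,\lambda,a$, call a state *regular* if
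$$\|M\|\ge\sqrt\alpha,\qquad |u_1|\le\delta^2,\qquad b\le2\lambda,\qquad r\le\delta .$$

**Main Lemma (One-Step Cubic Growth).** *The following holds with probability $1-o(1)$. Let $0<\epsilon<1$ and let $\delta$ be small enough in terms of $\epsilon$. Suppose $\lambda\le\delta^2$, $0<a\le\lambda^3$ and $\sqrt\alpha\le\lambda^3$. For a regular state, put $\nu=u_1^4+\delta^2\lambda^2$. Then for every $j$,*
$$|u_j'-u_j-u_j^3/3|\le(1+\epsilon)a+C\sqrt\alpha+C_\epsilon\nu(|u_j|+\lambda).\tag{1}$$
*If $g>0$, then also*
$$g'\ge g+g^3/3-(1+\epsilon)a-C\sqrt\alpha-C_\epsilon\nu(u_1+\lambda).\tag{2}$$

Iteration leads to our two main theorems. In both, the initial state may depend on the memories in any way, and $q$ may depend on $n$.

**Theorem 1 (Extended Domain of Attraction).** *There is an absolute constant $c>0$ such that the following holds with probability $1-o(1)$. For every fundamental memory $v$, every state with*
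$$\kappa+\sqrt\alpha\le cq^3$$
*recalls $v$ in $O(q^{-2}+N_*)$ synchronous steps.*

**Theorem 2 (Sharp Constant).** *For every $\epsilon\in(0,1)$ there is $\delta>0$ such that the following holds with probability $1-o(1)$. For every fundamental memory $v$, every state with*
$$q\le\delta,\qquad\sqrt\alpha\le\delta q^3,\qquad\kappa\le(1-\epsilon)\frac\pi6q^3$$
*recalls $v$ in $O_\epsilon(q^{-2}+N_*)$ synchronous steps.*

The hypotheses bound the other overlaps one at a time. Their combined Euclidean norm may be far larger than $q$.

**Corollary 1.** *With probability $1-o(1)$, for every memory $v$, every stable state with $\sqrt\alpha\le cq^3/2$ either lies within $ne^{-n/(4m)}$ of $v$ or has $\kappa>cq^3/2$.*

**Corollary 2.** *Fix $\rho<1/2$ and let $m<n/(4\log n)$. With probability $1-o(1)$, for every memory $v$ and every $d\le\rho n$, the fraction of states at distance $d$ from $v$ that fail to converge to $v$ is at most $e^{-c'(1-2\rho)^6n}$. Here $c'>0$ is absolute.*

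## 5. PROOFS

We may assume that $\alpha$ is below a small absolute constant, since our hypotheses force this.

Let $\xi^i=(v^1_i,\dots,v^m_i)$. These are independent copies of a uniform vector $\xi\in\{\pm1\}^m$, and
$$x_i'=\operatorname{sign}\big((M,\xi^i)-(m/n)x_i\big).$$
For $w\in\mathbb R^m$ define
$$T(w)=E\,\xi\operatorname{sign}(w,\xi),\qquad L(w)=E|(w,\xi)|.$$
Let $\hat T,\hat L$ be the corresponding averages over $\xi^1,\dots,\xi^n$, and put $D=\hat T-T$.

The map $T$ is the overlap map of Amit et al. (1985). Its cubic term acts like the kurtosis iteration of Hyvärinen and Oja (1997). The function $\hat L$ is a normalized form of the usual Liapunov function for synchronous dynamics (Goles, Fogelman-Soulié, and Pellegrin, 1985).

### 5.1. Probability Estimates

**Lemma 1.** *With probability $1-o(1)$:*

*(a) Every Boolean combination of at most three half-spaces has empirical frequency within $C\sqrt\alpha$ of its probability. In particular, $\|D(w)\|_\infty\le C\sqrt\alpha$ for all $w$.*

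*(b) $|\hat L(w)-L(w)|\le C\sqrt\alpha\,\|w\|$ for all $w$.*

*(c) $\|M(x)-M(y)\|\le C\sqrt{d(x,y)/n}$ for all states $x,y$.*

*Moreover, for each $\zeta>0$ there is $p>0$ such that, if $\alpha$ is small in terms of $\zeta$, then with probability $1-o(1)$:*

*(d) $\|D(w)-D(\tilde w)\|_\infty\le\zeta\sqrt\alpha$ whenever $P(\operatorname{sign}(w,\xi)\ne\operatorname{sign}(\tilde w,\xi))\le p$.*

*Proof.* The sets in (a) form a class of VC dimension $O(m)$. Their expected maximal deviation is therefore $O(\sqrt\alpha)$ (Vershynin, 2018, Section 8.3). By the bounded differences inequality, the maximal deviation exceeds its mean by $s\sqrt\alpha$ with probability at most $e^{-2s^2\alpha n}$. This is $o(1)$ for fixed $s>0$, which proves (a).

Among the sets of probability at most $p\le1/2$, the expected maximal deviation is $O(\sqrt{\alpha p\log(1/p)})$ once $\alpha$ is small in terms of $p$ (Boucheron, Lugosi, and Massart, 2013, Theorem 13.7). In (d), the function $\xi_j(\operatorname{sign}(w,\xi)-\operatorname{sign}(\tilde w,\xi))$ is a combination of four indicators of such sets, with coefficients $\pm2$. The same concentration bound now gives (d).

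The process $\hat L-L$ vanishes at $0$ and has subgaussian increments of size $C\|w-\tilde w\|/\sqrt n$. By Dudley's inequality, its absolute value on the unit ball is at most $C(\sqrt m+s)/\sqrt n$, except with probability $2e^{-s^2}$ (Vershynin, Section 8.1). Taking $s=\sqrt{\alpha n}$ gives (b).

Finally, the matrix of memories has norm $O(\sqrt n)$ with probability $1-o(1)$ (Vershynin, Section 4.4). This gives (c). ∎

Properties (a)–(c) are unchanged when the memories are permuted or negated. We assume them from now on, together with the conclusion of Theorem A. The proofs of the Main Lemma and of Theorems 1 and 2 are then deterministic, so it suffices to treat the target $v^1$.

We use the Berry–Esseen theorem in the following form. For a unit vector $w$, the distribution function of $(w,\xi)$ is within $C\|w\|_\infty$ of $\Phi$, both uniformly and in $L^1$ (Chen, Goldstein, and Shao, 2011). In particular,
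$$|\hat L(w)-\gamma|\le C(\|w\|_\infty+\sqrt\alpha).\tag{3}$$

The constant $\pi/6$ needs a finer estimate. Its proof uses majorants with bounded spectrum, in the spirit of the smoothing inequality of Prawitz (1972), which Keller and Klein (2022) applied to Rademacher sums.

**Lemma 2.** *Let $0<\epsilon\le1$. Let $u$ be a unit vector with $\|u\|_\infty\le1/4$ and $\sum_{|u_j|\le a}u_j^2\ge1/2$, and put $\mu=\sum u_j^4$. Let $S$ be the sum $\sum u_j\xi_j$ with at most two terms removed, and let $\sigma^2$ be its variance. Then for $x\ge0$, both $P(|S|<x)$ and $P(|S|\le x)$ are within*
$$(1+\epsilon)\gamma a/\sigma+C_\epsilon\mu(x+a)$$
*of $2\Phi(x/\sigma)-1$. Also, $|L(u)-\gamma|\le C(a+\mu)$.*

*Proof.* Put $\Omega=\pi/((1+\epsilon)a)$, and let $\psi(t)=Ee^{itS}$. There is $c_\epsilon\in(0,1/2]$ such that $|\cos(u_jt)|\le e^{-c_\epsilon u_j^2t^2}$ whenever $|u_j|\le a$ and $|t|\le\Omega$.

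Replace the factors $\cos(u_jt)$ of $\psi$ one at a time by $e^{-u_j^2t^2/2}$, using $|\cos s-e^{-s^2/2}|\le s^4$. After any three coordinates are removed, the remaining ones with $|u_j|\le a$ have sum of squares at least $1/4$. Hence
$$|\psi(t)-e^{-\sigma^2t^2/2}|\le\mu t^4e^{-c_\epsilon t^2/4}\qquad(|t|\le\Omega).\tag{4}$$

Selberg's construction (Vaaler, 1985) gives continuous integrable functions
$$F_-\le1_{(-x,x)}\le1_{[-x,x]}\le F_+$$
whose Fourier transforms vanish outside $[-\Omega,\Omega]$, and which satisfy $\int|F_\pm-1_{[-x,x]}|=2\pi/\Omega$. These transforms are bounded by $2x+2\pi/\Omega$. So (4) and Fourier inversion give
$$|EF_\pm(S)-EF_\pm(\sigma Z)|\le C_\epsilon\mu(x+a).$$
The density of $\sigma Z$ is at most $\gamma/(2\sigma)$. Thus $EF_\pm(\sigma Z)$ is within $\pi\gamma/(\Omega\sigma)=(1+\epsilon)\gamma a/\sigma$ of $2\Phi(x/\sigma)-1$. This proves the first claim.

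For the second, remove no terms, take $\epsilon=1$, and use
$$E|S|-E|Z|=\frac2\pi\int_0^\infty\frac{e^{-t^2/2}-\psi(t)}{t^2}\,dt .$$
The range $t\le\Omega$ contributes $O(\mu)$ by (4), and the rest contributes $O(a)$. ∎

### 5.2. Proofs of the Results

Let $z$ be one of the vectors $e_j$, or $e_1\pm e_j$ with $j\ge2$. Let $S_z$ be the sum of $u_k\xi_k$ over the indices $k$ outside the support of $z$, and set
$$G_z(s)=P(s+S_z>0)-P(s+S_z<0).$$
This function is odd and nondecreasing. For $s\ge0$ it lies between $P(|S_z|<s)$ and $P(|S_z|\le s)$.

**Lemma 3.** *Suppose $\|M\|\ge\sqrt\alpha$, and put $\beta=\alpha/\|M\|\le\sqrt\alpha$. Then*
$$G_z((z,u)-2\beta)+(z,D(u-\beta z))\le(z,M')\le G_z((z,u)+2\beta)+(z,D(u+\beta z)),\tag{5}$$
$$\tfrac12\le\hat L(u)-2\beta\le\|M'\|\le\hat L(u'),\qquad\|u'-u\|^2\le4\big(\hat L(u')-\hat L(u)+2\beta\big).\tag{6}$$

*Proof.* We have $x_i'=\operatorname{sign}((u,\xi^i)+\theta_i)$ with $|\theta_i|\le\beta$. Since $(z,\xi^i)$ is an integer, monotonicity of the sign gives
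$$(z,\xi^i)\operatorname{sign}(u-\beta z,\xi^i)\le(z,\xi^i)x_i'\le(z,\xi^i)\operatorname{sign}(u+\beta z,\xi^i).$$
Average over $i$. For $w=u\pm\beta z$, conditioning on the signs in the support of $z$ gives $(z,T(w))=G_z((z,w))$. For example, if $z=e_1-e_j$, only the event $\xi_j=-\xi_1$ contributes. It has probability $1/2$, and on it $(z,\xi)=2\xi_1$ and $(w,\xi)=(z,w)\xi_1+S_z$. As $\|z\|^2\le2$, we obtain (5).

Every state satisfies $(w,M)\le\hat L(w)$ for all $w$. Thus $\|M'\|\le\hat L(u')$. Also $x_i'(u,\xi^i)\ge|(u,\xi^i)|-2\beta$, so $(u,M')\ge\hat L(u)-2\beta$. Hölder's inequality and $E(u,\xi)^4\le3$ give $L(u)\ge1/\sqrt3$, so the first part of (6) follows from Lemma 1(b). The second follows from
$$\|M'\|\,\|u'-u\|^2=2\big(\|M'\|-(u,M')\big).\qquad∎$$

*Proof of Main Lemma.* Consider a unit vector with $|u_1|\le C\delta^2$, $b\le C\lambda$ and $r\le C\delta$. If $|u_j|>(1+s)a$, then $|u_j|\le(1+1/s)(|u_j|-a)$. With $s=1$ this gives
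$$\mu\le u_1^4+4a^2+4b^2r^2.$$
With $s=\epsilon/4$ it shows that the coordinates exceeding $(1+\epsilon/4)a$ have sum of squares at most $u_1^2+(1+4/\epsilon)^2r^2\le1/2$. So Lemma 2 applies with $(1+\epsilon/4)a$ in place of $a$. In particular,
$$|\hat L(u)-\gamma|\le C(u_1^4+\lambda^2r^2+\lambda^3).\tag{7}$$

For a regular state, $\mu\le C\nu$. Lemma 2, with $\epsilon/4$ in place of $\epsilon$, gives
$$|G_z(s)-(2\Phi(s/\sigma_z)-1)|\le(1+\epsilon)\gamma a+C_\epsilon\nu(|s|+a),\tag{8}$$
where $\sigma_z^2=1-O(\delta^4)$ is the variance of $S_z$.

By (5) and (8), $|M_j'|\le C(|u_j|+\lambda^3)$. Since $\|M'\|\ge1/2$, we get $|u_1'|\le C(|u_1|+\lambda)$ and $b'\le C\lambda$. Now (3) and (6) give $\|u'-u\|\le C\delta$, so $r'\le C\delta$. Therefore (7) holds for $u'$ as well, and (6) yields
$$\|M'\|=\gamma+O(\nu).$$

For small $s$,
$$2\Phi\big(s/\sqrt{1-s^2}\big)-1=\gamma(s+s^3/3)+O(|s|^5).\tag{9}$$
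Insert (8) and (9) into (5) with $z=e_j$, and divide by $\|M'\|$. We get
$$\gamma^{-1}D_j(u-\beta e_j)-\mathcal E_j\le u_j'-u_j-u_j^3/3\le\gamma^{-1}D_j(u+\beta e_j)+\mathcal E_j,\tag{10}$$
where $\mathcal E_j=(1+\epsilon)a+C\beta+C_\epsilon\nu(|u_j|+\lambda)$. By Lemma 1(a), this implies (1).

For $z=e_1\pm e_j$ we have $(z,u)\ge g$ and $\sigma_z^2\le1-g^2$. By (5), $(z,M')\ge G_z(g-2\beta)-C\sqrt\alpha$. Apply (8) and (9) and divide by $\|M'\|$. This shows that $(z,u')$ is at least the right side of (2). The minimum of $(z,u')$ over these $z$ is $g'$. ∎

To iterate, we must keep $r$ small for about $\lambda^{-2}$ steps. This is possible because $u$ can move only by increasing $\hat L$, which by (7) has little room to increase. Define
$$R(t)=r(0)+\sum_{s<t}\|u(s+1)-u(s)\|,$$
so that $r(t)\le R(t)$.

**Lemma 4 (Length of a Trajectory).** *In the setting of the Main Lemma, let $A\ge1$ and let $\lambda$ be small in terms of $A$. Suppose the states at times $0,\dots,N-1$ are regular. Cut $[0,N]$ at integer points into intervals of lengths $\tau_i$, with $|u_1(t)|\le\ell_i$ on the $i$th interval, endpoints included. If $\lambda\sum\sqrt{\tau_i}\le A$, then*
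$$R(N)\le C_A\Big(r(0)+\sqrt\lambda+\sum_i\ell_i^2\sqrt{\tau_i}\Big).$$

*Proof.* We have $N\le A^2/\lambda^2$, and $\beta\le2\alpha$ after the first step. So the values of $\beta$ sum to at most $C_A\lambda^3$. As shown above, (7) holds at all times up to and including $N$.

Let $s<t$ lie in the $i$th interval. Sum the second inequality of (6) from $s$ to $t-1$, use (7) at both ends, and apply the Cauchy–Schwarz inequality. For some $H=H(A)$ this gives
$$R(t)-R(s)\le H\sqrt{t-s}\,\big(\ell_i^2+\lambda^{3/2}+\lambda R(t)\big).$$
Split each interval into at most $C_A$ pieces $[s,t]$ with $H\lambda\sqrt{t-s}\le1/2$. On each piece,
$$R(t)\le e^{2H\lambda\sqrt{t-s}}\Big(R(s)+H\sqrt{t-s}\,(\ell_i^2+\lambda^{3/2})\Big).$$
The product of all the exponential factors is bounded in terms of $A$. Since $\lambda^{3/2}\sum\sqrt{\tau_i}\le A\sqrt\lambda$, the claim follows. ∎

The next lemma takes over once $u_1$ has reached a fixed size.

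**Lemma 5.** *For every $\theta>0$ there is $\omega_0>0$ with the following property. A state with $\|M\|\ge\sqrt\alpha$, $u_1\ge\theta$ and $b+\sqrt\alpha\le\omega_0$ comes within distance $\rho_sn$ of $v^1$ in $O_\theta(1)$ steps.*

*Proof.* Constants here may depend on $\theta$. Put
$$\omega=b+\sqrt\alpha,\qquad h=u_1/\sqrt{1-u_1^2}\in[\theta,\infty],\qquad h_*=2/\sqrt{\rho_s}.$$
If $h\ge h_*$, then (5), the bound $u_1-2\beta\ge u_1/2$ and Chebyshev's inequality give $M_1'\ge1-4/h_*^2-C\sqrt\alpha\ge1-2\rho_s$, as required.

Suppose $h<h_*$. By (5) and the Berry–Esseen theorem,
$$M_1'\ge2\Phi(h)-1-C\omega,\qquad|M_j'|\le C\omega\quad(j\ge2).$$
For the second bound, condition on $\xi_1$ and use that an interval of length $O(\omega)$ has probability $O(\omega)$. It follows that $\omega'\le C\omega$.

Let $w$ be $M'$ with its first coordinate set to zero. We claim that $\|w\|\le2\varphi(h)+C\omega$. We may assume $\|w\|\ge2\varphi(h_*)$, so that $w/\|w\|$ has coordinates $O(\omega)$. Then
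$$hM_1'+\|w\|\le\hat L\big(he_1+w/\|w\|\big)\le E|h+Z|+C\omega=h(2\Phi(h)-1)+2\varphi(h)+C\omega .$$
With the lower bound on $M_1'$, this proves the claim. Consequently
$$h'=\frac{M_1'}{\|w\|}\ge\frac{2\Phi(h)-1}{2\varphi(h)}-C\omega=\int_0^he^{(h^2-s^2)/2}ds-C\omega\ge h+\frac{h^3}3-C\omega .$$
Choose $\omega_0$ so small that the last error stays below $\theta^3/6$ for $\lceil6h_*/\theta^3\rceil$ steps. Within that time $h$ reaches $h_*$. ∎

**Lemma 6 (Escape).** *For every $\epsilon\in(0,1)$ there is $\eta>0$ with the following property. Let a state have gap $\lambda\in(0,\eta]$, and put $a=(1-\epsilon)\lambda^3/3$. Suppose*
$$\|M\|\ge\sqrt\alpha,\qquad u_1\le2\lambda,\qquad r\le\eta,\qquad\sqrt\alpha\le\eta\lambda^3 .$$
*Then the state comes within distance $\rho_sn$ of $v^1$ in $O_\epsilon(\lambda^{-2})$ steps.*

*Proof.* Choose $\delta$ small in terms of $\epsilon$, and then $\eta$ small in terms of both. We show by induction that the state is regular until $u_1$ first exceeds $\delta^2$. Each estimate below uses only the regularity of the earlier states. Note that $(1+\epsilon)a=(1-\epsilon^2)\lambda^3/3$, and that $\|M\|\ge1/2$ after the first step.

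*First stage: $u_1<2\lambda$.* Here $\nu\le17\delta^2\lambda^2$. As long as $g\ge\lambda$, (2) gives
$$g'-g\ge(\epsilon^2/3-C\eta-C_\epsilon\delta^2)\lambda^3\ge\epsilon^2\lambda^3/6 .$$
So $g\ge\lambda$ persists, and $b=u_1-g<\lambda$. The stage lasts at most $7/(\epsilon\lambda)^2$ steps. When it ends, $u_1\le2.01\lambda$ by (1), and hence $b\le1.01\lambda$.

*Second stage: $2\lambda\le u_1\le\delta^2$.* We have $(1+\epsilon)a+C\sqrt\alpha\le\lambda^3/3\le u_1^3/24$ and $\nu\le2\delta^2u_1^2$. Thus (1) gives
$$0.28\,u_1^3\le u_1'-u_1\le u_1^3/2 .$$
So $u_1^{-2}$ drops by at least $1/2$ at each step. Once $u_1\ge\ell$, at most $2/\ell^2$ steps of this stage remain. In particular, the stage has at most $1/(2\lambda^2)$ steps, and over the whole stage
$$\sum\nu\le\delta^2\sum u_1^3+\delta^2/2\le8\delta^4+\delta^2/2\le\delta^2.$$

Put $B=\max\{b,\lambda\}$. By (1), $B'\le B(1+2B^2/3+C_\epsilon\nu)$, and therefore
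$$(B')^{-2}\ge B^{-2}-4/3-C_\epsilon\nu\lambda^{-2}.$$
Summing gives $B^{-2}\ge(0.98-2/3-C_\epsilon\delta^2)\lambda^{-2}\ge\lambda^{-2}/4$. Hence $b\le2\lambda$ throughout.

*The bound on $r$.* Apply Lemma 4 up to the current time. The first stage forms one interval, with $\ell_0=3\lambda$. For $i\ge1$, the steps that start with $2^i\lambda\le u_1<2^{i+1}\lambda$ form an interval with
$$\tau_i\le2/(2^i\lambda)^2,\qquad\ell_i=2^{i+2}\lambda .$$
Only indices with $2^i\lambda\le\delta^2$ occur. We may take $A=3/\epsilon+2$, and we obtain $r\le C_\epsilon(\eta+\sqrt\eta+\delta^2)\le\delta$. This completes the induction.

After $O_\epsilon(\lambda^{-2})$ steps we thus have $u_1>\delta^2$ and $b+\sqrt\alpha\le3\eta$. Lemma 5 finishes the proof. ∎

*Proof of Theorems 1 and 2.* We show that for each $\epsilon$ there is $\delta_1>0$ such that the conditions
$$\kappa\le(1-\epsilon)(\pi/6)q^3,\qquad\kappa\le\delta_1q,\qquad\sqrt\alpha\le\delta_1q^3$$
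imply recall in $O_\epsilon(q^{-2}+N_*)$ steps. Theorem 1 follows with $\epsilon=1/2$ and $c=\min\{\delta_1,\pi/12\}$. Theorem 2 follows with $\delta=\delta_1$.

Choose $\theta$ small in terms of $\epsilon$, and then $\delta_1$ small in terms of both. We have $\|M\|\ge q\ge\sqrt\alpha$ and $b\le\delta_1u_1$. If $u_1>\theta$, Lemma 5 applies, since $b+\sqrt\alpha\le2\delta_1$.

If $u_1\le\theta$, then (3) gives $\|M\|\le\hat L(u)\le\gamma+C(\theta+\delta_1)\le1$. Hence $q\le u_1$. The gap $\lambda$ is at least $(1-\delta_1)u_1$. Since $(\pi/6)\gamma^2=1/3$,
$$b=\frac\kappa{\|M\|}\le(1-\epsilon)\frac\pi6\|M\|^2u_1^3\le\Big(1-\frac\epsilon2\Big)\frac{\lambda^3}3 .$$
Also $\sqrt\alpha\le8\delta_1\lambda^3$. So Lemma 6 applies with $\epsilon/2$ in place of $\epsilon$, and with $r=0$.

In both cases the state comes within $\rho_sn$ of $v^1$ in $O_\epsilon(q^{-2})$ steps, and Theorem A completes the recall. ∎

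*Proof of the Corollaries.* Corollary 1 is Theorem 1 applied to a state that does not move.

For Corollary 2, note that with probability $1-o(1)$ all overlaps between distinct memories are $O(\sqrt{\log n/n})$. Fix such memories, and let $y$ be uniform at distance $d$ from $v$. Then $q\ge1-2\rho$, and the overlap of $y$ with each other memory has mean $o(1)$. By Hoeffding's inequality for sampling without replacement, $P(\kappa>cq^3/2)\le2me^{-c''q^6n}$ for an absolute $c''>0$. Since $\alpha\to0$, Theorem 1 covers all the remaining states. ∎

## 6. EXTRANEOUS MEMORIES AND THE LIMITS OF RECALL

### 6.1. Crosstalk

Just above the bound of Theorem 2, the system can be trapped near a mixture of one strong memory and many weak ones.

**Theorem 3.** *Fix $\epsilon\in(0,1)$, and fix $q_0>0$ small enough in terms of $\epsilon$. Let $m$ be large enough and $\alpha$ small enough in terms of $\epsilon$ and $q_0$. With probability $1-o(1)$, for every memory $v$ there is a trajectory all of whose states satisfy*
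$$q_0\le q\le(1+\epsilon)q_0,\qquad\kappa\le(1+\epsilon)\frac\pi6q^3 .$$

*Proof.* Let $h$ be a large integer. Choose an integer $k=(1+\epsilon/2)h^3/3+O(1)$ with $h+k$ odd, and let $m>k$. Put $w=(h,1,\dots,1,0,\dots,0)$, with $k$ ones. Then $(w,\xi)$ is always odd. If $S_k$ denotes a sum of $k$ random signs, then
$$T(w)=(X,Y,\dots,Y,0,\dots,0),\qquad X=P(|S_k|<h),\quad Y=P(S_{k-1}=h).$$

Stirling's formula gives $P(S_k=s)=\gamma k^{-1/2}e^{-s^2/2k}(1+O(1/k))$ for $|s|\le\sqrt k$ of the right parity. Summing over the $h$ values $s=-h+1,-h+3,\dots,h-1$, we find
$$\frac XY=\sum_s\Big(1+\frac{h^2-s^2}{2k}+O(h^{-2})\Big)=h+\frac{h^3}{3k}+O(1/h).$$
For large $h$ this lies strictly between $h$ and $h+1$. Therefore $(T(w),\xi)$ always has the sign of $(w,\xi)$, and its absolute value is at least $\Delta=Y(h+1-X/Y)>0$.

As $h\to\infty$,
$$X\sim\gamma\sqrt{\frac3{(1+\epsilon/2)h}},\qquad\frac Y{X^3}\sim\frac k{\gamma^2h^3}\to\Big(1+\frac\epsilon2\Big)\frac\pi6 .$$
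For small $q_0$ we can thus fix $h$ so that $q_0<X<(1+\epsilon)q_0$ and $Y<(1+\epsilon)(\pi/6)X^3$. It remains to find a trajectory whose overlap vectors stay in a small ball about $T(w)$.

Let $y_i=\operatorname{sign}(w,\xi^i)$, so that $M(y)=\hat T(w)$. Let $z$ be a unit vector and $0<s\le1$. Since $|(w,\xi)|\ge1$, we have $L(w+sz)-L(w)\le s(z,T(w))+2s^2$. Convexity gives $s(z,\hat T(w))\le\hat L(w+sz)-\hat L(w)$. By Lemma 1(b) with $s=\alpha^{1/4}$,
$$\|M(y)-T(w)\|\le C_h\alpha^{1/4}.$$

Now suppose $\|M(x)-T(w)\|\le p$ and $\alpha\le\Delta/2$. If $x_i'\ne y_i$, then $|(M(x)-T(w),\xi^i)|\ge\Delta/2$. By Hoeffding's inequality and Lemma 1(a),(c),
$$\|M(x')-T(w)\|\le C\big(e^{-\Delta^2/(8p^2)}+\sqrt\alpha\big)^{1/2}+C_h\alpha^{1/4}.$$
The right side is at most $p$ if first $p$, and then $\alpha$, is small enough. So the trajectory of $y$ never leaves this ball. ∎

### 6.2. Load

Even with negligible crosstalk, an overlap of order $\alpha^{1/6}$ is needed for a guarantee.

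**Theorem 4.** *There are absolute constants $c_0,\alpha_0>0$ with the following property. Let $m/\sqrt n\to\infty$ and $\alpha\le\alpha_0$. With probability $1-o(1)$, there is a state that has $q\ge c_0\alpha^{1/6}$ and $\kappa=o(\sqrt\alpha)$ relative to $v^1$, and that recalls $-v^1$.*

*Proof.* Put $\lambda=\alpha^{1/6}$ and $k=m-1$. Note that $k^{-1/2}=o(\lambda^3)$.

*The initial state.* We orient all the other memories against $v^1$. For $j\ge2$ let $s_j=-\operatorname{sign}(v^1,v^j)$ and $Y_{ij}=s_jv^1_iv^j_i$. The columns $(Y_{ij})_{i\le n}$ are independent. Each has density at most $2$ with respect to the uniform law. All entries have the same mean $-\bar p$, where $(3n)^{-1/2}\le\bar p\le n^{-1/2}$.

Take $\theta\in(0,1]$ with $\theta\sqrt k$ not an integer, and put
$$w=(\theta,s_2/\sqrt k,\dots,s_m/\sqrt k),\qquad y_i=\operatorname{sign}(w,\xi^i).$$
Then $M(y)=\hat T(w)$ and $v^1_iy_i=\operatorname{sign}U_i$, where $U_i=\theta\sqrt k+\sum_jY_{ij}$.

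Let $f(s)$ be the expectation of $\operatorname{sign}U_i$ when its $k$ signs are independent with mean $s$. Then $T_1(w)=f(0)$ and $EM_1(y)=f(-\bar p)$. Moreover $f'(s)=kP_s(|U_i-Y_{i2}|<1)$. This event prescribes one value for a sum of $k-1$ signs. For $-\bar p\le s\le0$ that value is within $3\sqrt k$ of the mean, so the probability is of exact order $k^{-1/2}$. Hence
$$ED_1(w)\le-2c_1\lambda^3$$
for an absolute $c_1\in(0,1]$.

Given all columns except the $j$th, write $\operatorname{sign}U_i=d_i+\chi_iY_{ij}$. Here $\chi_i$ is the indicator of $|U_i-Y_{ij}|<1$, and $|d_i|\le1$. The density bound shows that the conditional variance of $M_1(y)$ is at most $2n^{-2}\sum_i\chi_i$. By the Efron–Stein inequality,
$$\operatorname{Var}M_1(y)\le C\sqrt k/n=o(\lambda^6).$$

For $j\ge2$, the same decomposition gives
$$|M_j(y)|\le\frac1n\#\{i:|U_i|<2\}+\frac1n\Big|\sum_id_iY_{ij}\Big|.$$
The first term does not depend on $j$ and has mean $O(k^{-1/2})$. By the density bound and Hoeffding's inequality, the second exceeds $2\sqrt{\log n/n}$ with probability at most $4n^{-2}$. Also $|T_j(w)|=O(k^{-1/2})$. So with probability $1-o(1)$,
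$$D_1(w)\le-c_1\lambda^3,\qquad\max_{j\ge2}|D_j(w)|=o(\lambda^3),\qquad\kappa=o(\lambda^3).\tag{11}$$

Define $c_2$ by $9c_2^3=c_1/4$, so that $3c_2\le1$, and choose $\theta\in[c_2\lambda,2c_2\lambda]$. The Berry–Esseen theorem and Lemma 1(a) give $q=\gamma\theta+O(\lambda^3)\ge c_2\lambda/2$.

By (3), $(M(y),w/\|w\|)=\hat L(w/\|w\|)\ge\gamma-C\lambda$. Hence $\|u(0)\|_\infty\le C\lambda$, and (3) also gives $\|M(y)\|\le\gamma+C\lambda$. It follows that
$$\|u(0)-w\|\le C\sqrt\lambda,\qquad0<u_1(0)\le3c_2\lambda .$$

*The trajectory.* Let $\eta$ be the constant of Lemma 6 for $\epsilon=1/2$. Fix $K\ge2$ with $K^{-3}\le\eta$, and set
$$A=\sqrt{3(K+2)/c_1},\qquad\zeta=1/(3A^3),\qquad a=\zeta\lambda^3/4 .$$
Note that $\zeta\le c_1/4$. We use the Main Lemma with $\epsilon=1/2$, taking $\delta$ small in terms of these constants, and then $\alpha_0$ smaller still. By (11), $b(0)\le a$ and $r(0)=0$ for large $n$.

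We claim that, as long as $u_1>-(K+1)\lambda$, the state is regular, $b\le\lambda/A$, and
$$u_1'\le u_1-c_1\lambda^3/2,\qquad b'\le b+b^3/3+\zeta\lambda^3 .\tag{12}$$

Suppose this holds at all times before $t$. The first inequality in (12) gives $t\le A^2/\lambda^2$. The second then gives
$$b(t)\le a+\frac{A^2}{\lambda^2}\Big(\frac{\lambda^3}{3A^3}+\zeta\lambda^3\Big)\le\frac\lambda A .$$
By (1), $|u_1|\le(K+2)\lambda$ up to time $t$. Lemma 4, with a single interval, shows that $r(t)$ and $\|u(t)-w\|$ are at most $C\sqrt\lambda$. So the state at time $t$ is regular.

Since $\|M\|\ge1/2$, we have $\beta\le2\lambda^6$. Thus each vector $\tilde w=u(t)\pm\beta e_j$ is within $C\sqrt\lambda$ of $w$. By the Berry–Esseen and Chebyshev inequalities, the signs of $(w,\xi)$ and $(\tilde w,\xi)$ differ with probability at most
$$P\big(|(w,\xi)|\le\lambda^{1/4}\big)+P\big(|(\tilde w-w,\xi)|\ge\lambda^{1/4}\big)\le C\lambda^{1/4}.$$
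Lemma 1(d) therefore gives $\|D(\tilde w)-D(w)\|_\infty\le\zeta\lambda^3/8$. In (10) we have $\mathcal E_j\le5\zeta\lambda^3/8$, and $u_1^3/3\le c_1\lambda^3/4$. Together with (11), these bounds give (12) at time $t$. This proves the claim.

The trajectory therefore reaches a state with
$$-(K+2)\lambda\le u_1\le-(K+1)\lambda,\qquad b\le\lambda,\qquad r\le C\sqrt\lambda .$$
Replace $v^1$ by $-v^1$. This preserves both $W$ and the law of the memories, so Theorem A applies to $-v^1$ as well. Relative to $-v^1$, the gap $\tilde\lambda$ lies in $[K\lambda,(K+2)\lambda]$, and the first coordinate is at most $2\tilde\lambda$. Also $\sqrt\alpha\le\eta\tilde\lambda^3$ and $a\le\tilde\lambda^3/6$. Since increasing $a$ can only decrease $r$, all hypotheses of Lemma 6 hold. Hence the system recalls $-v^1$. ∎
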